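# Chaos and fractal collapse boundaries for two populations sharing an environmental resource

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback-evolving games couple a population's incentives to the resource it consumes. Paarporn and Nelson showed that when a "responsible" and an "irresponsible" population share a resource, the stable outcomes are fixed points, and one threshold on consumption separates survival from collapse. In this paper, we determine how far this picture extends to other incentive policies, keeping their replicator dynamics and their two standing assumptions on payoffs. We prove that the environmental rates and the relative learning speed can be chosen to make the system chaotic if and only if, at some resource level, one population plays a coordination game and the other an anti-coordination game. If one population is responsible and the other never plays a coordination game, then, boundary cases aside, the resource converges from every interior state to a level that is monotone in consumption. We then construct an open set of examples in which the boundary between collapsing and sustaining consumption rates has positive Hausdorff dimension.

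## I. Introduction

Communities that draw on the same fishery or aquifer rarely offer their members the same incentives. Their choices move a shared stock, and the stock changes what each community finds worthwhile. A regulator would like to know where this process settles and how much consumption it can bear.

Feedback-evolving games [1] model this loop for one population. Paarporn and Nelson [2] added a second, "irresponsible" population that always prefers high consumption. They found that the stable resource level is a nonincreasing function of its consumption rate, and used this function to compute optimal exploitation. Vahmian and Paarporn [3] extended the analysis to many such populations. In both works the added populations abandon low consumption, so the limiting dynamics are planar.

Other two-population models have been studied in [4], which proves the existence of periodic orbits, and in [5]. Chaos has been reported for game–resource feedback in discrete time [6]. In continuous time, the closest work we know is by Peixe and Rodrigues [7]. They combine numerics and theory to obtain strange attractors near one family of three-group replicator equations, whose coupling differs from that of [2]. We know of no earlier proof of chaos in the model of [2].

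In this paper, we remove the restriction on the policies and ask:

<p align="center"><em>For which incentive policies is the fate of the shared resource predictable?</em></p>

Under the payoff assumptions of [2], our contributions are:

- Global convergence of the resource, outside two exceptional relations between the rates, for a class of policies larger than that of [2].
- A necessary and sufficient condition on the payoffs for chaos to occur at some rates and learning speed.
- An open set of examples in which the collapse threshold is replaced by a fractal set of consumption rates.

The proofs use no computer assistance. They draw on Volterra's Lyapunov function [8], delayed loss of stability [9], singular Shilnikov loops as in the food chains of Deng and Hines [10], topological horseshoes [11], [12], and the link between horseshoes and fractal basin boundaries [13]. The main new step is a shooting argument that produces a singular loop for every pair of payoffs satisfying our condition.

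Section II describes the model. Sections III–V state the three results, and the Appendix contains the proofs.

## II. Model

### A. Preliminary on two-population feedback-evolving games

Let $n\in[0,1]$ be the resource level and $x_i\in[0,1]$ the fraction of low consumers in population $i\in\{1,2\}$. In the notation of [2], the payoff advantage of low consumption is

$$g_i(x,n)=(1-n)\big[\delta^i_{RT0}x+\delta^i_{SP0}(1-x)\big]-n\big[\delta^i_{TR1}x+\delta^i_{PS1}(1-x)\big].$$

The pair $(\delta^i_{SP0},\delta^i_{RT0})$ is the population's *policy*. Its entries reward unilateral and mutual cooperation, respectively. The state $\mathbf z=(x_1,x_2,n)$ obeys

$$\begin{aligned}\dot x_1&=\lambda\,x_1(1-x_1)\,g_1(x_1,n),\\ \dot x_2&=x_2(1-x_2)\,g_2(x_2,n),\\ \dot n&=\epsilon\,n(1-n)\,h(x_1,x_2),\end{aligned}\tag{1}$$

where $h=\sum_i(k_ix_i-\alpha_i)$ and $k_i=\alpha_i+\theta_i$. Here $\alpha_i>0$ are consumption rates, $\theta_i>0$ are restoration rates, and $\epsilon>0$ sets the time scale of the resource. The learning speed $\lambda>0$ only rescales the payoffs of population 1, so (1) is exactly the model of [2].

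The following two assumptions of [2] are in force throughout.

**Assumption 1.** $\delta^i_{TR1},\delta^i_{PS1}>0$ for $i=1,2$.

**Assumption 2.** $D_i(x):=-\partial g_i/\partial n>0$ on $[0,1]$ for $i=1,2$.

We can therefore write $g_i(x,n)=D_i(x)\,(N_i(x)-n)$, where $N_i(x)<1$ is the resource level at which agents are indifferent. Differentiation gives

$$N_i'=-Y_i/D_i^2,\qquad Y_i:=\delta^i_{TR1}\delta^i_{SP0}-\delta^i_{RT0}\delta^i_{PS1}.$$

Population $i$ is *responsible* if $Y_i>0$ and $N_i(\alpha_i/k_i)>0$. This is the condition for it to sustain the resource on its own [1], [2]. It is *irresponsible* if $\delta^i_{SP0},\delta^i_{RT0}<0$.

**Theorem 2.1** (adapted from [2]). *Let population 1 be responsible, population 2 irresponsible, and $\alpha_2\ne\theta_1$. Put $x^*=(\alpha_1+\alpha_2)/k_1$. If $x^*<1$ and $N_1(x^*)>0$, the only asymptotically stable fixed point is $(x^*,0,N_1(x^*))$. Otherwise, the only stable outcome is $n=0$.*

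### B. Model: arbitrary policies

At level $n$, population $i$ plays an *anti-coordination game* if $N_i(1)<n<N_i(0)$. Restraint then pays when others consume heavily. It plays a *coordination game* if $N_i(0)<n<N_i(1)$. Restraint then pays when others also show restraint.

We call the populations **opposed** if, at some $n\in(0,1)$, one plays an anti-coordination game and the other a coordination game. This property depends only on the payoffs.

We call (1) **chaotic** if it has a compact invariant set in $(0,1)^3$ with positive topological entropy and infinitely many periodic orbits.

## III. Stability analysis without coordination

We first extend the resource function of [2] to more policies and to all interior initial states.

**Theorem 3.1.** *Let population 1 be responsible, and suppose that $Y_2>0$ or $\delta^2_{RT0}\le0$. Suppose also that $\alpha_2\ne\theta_1$ and $\alpha_1\ne\theta_2$. Then $n(t)$ converges from every initial state in $(0,1)^3$. Its limit $R(\alpha_2)$ is independent of the initial state, $\epsilon$ and $\lambda$, and is nonincreasing in $\alpha_2$.*

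Thus at most one threshold separates survival from collapse. Two kinds of policy for population 2 remain. The first is the boundary ray $Y_2=0$, $\delta^2_{RT0}>0$, on which a single population already has neutral cycles [1]. The second is the open region

$$\delta^2_{RT0}>\max\Big\{0,\ \frac{\delta^2_{TR1}}{\delta^2_{PS1}}\,\delta^2_{SP0}\Big\},\tag{2}$$

in which population 2 plays a coordination game at some level in $(0,1)$. Theorem 3.1 is proved in Appendix A.

## IV. Results: the exact condition for chaos

Our main result covers every pair of policies, with no genericity condition.

**Theorem 4.1.** *Fix payoffs satisfying Assumptions 1 and 2.*

*1) If the populations are opposed, there is a nonempty open set of values $(\alpha_1,\alpha_2,\theta_1,\theta_2,\epsilon,\lambda)$ for which (1) is chaotic and the anti-coordinating population is responsible.*

*2) If they are not opposed, the flow of (1) on $[0,1]^3$ has zero topological entropy for all values of these parameters.*

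**Corollary 4.1.** *A given population 2 produces chaos with some responsible population 1, at some rates and learning speed, if and only if (2) holds.*

Indeed, a responsible population never plays a coordination game. Conversely, $\delta^1_{RT0}=0$ and a large $\delta^1_{SP0}$ give an anti-coordination game at any prescribed level in $(0,1)$.

Hence Theorem 3.1 cannot be extended to any policy in (2), since $n$ is nonconstant along an interior periodic orbit.

For example, the policy $(3,-0.5)$ with $\delta_{TR1}=10$ and $\delta_{PS1}=6$, used in the simulations of [2], gives an anti-coordination game for all $n\in(0,1/3)$. It is opposed to every population with $\delta^2_{SP0}<0<\delta^2_{RT0}$, however small $\delta^2_{RT0}$ is. The two kinds of incentive therefore act very differently on an irresponsible population. Any unilateral incentive keeps its policy within the class of Theorem 3.1. A mutual incentive permits chaos as soon as it makes $\delta^2_{RT0}$ positive.

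The mechanism is as follows. A fast anti-coordinating population tracks the resource, while the other population drives growing oscillations. Eventually nearly all fast agents use the same strategy, and imitation needs time to restore the other one. This delay can return the system to the center of the oscillation, where small differences decide the phase of the next burst. Item 2 is proved in Appendix A, and item 1 in Appendices B–D.

## V. Results: sensitivity to the consumption rate

A chaotic set need not attract. The next result shows that it can still control the outcome for an open set of initial states.

**Theorem 5.1.** *There are an interval $\mathcal J$ and a nonempty open set of choices of the interior initial state and of all parameters other than $\alpha_2$, with the following property. For each choice, population 1 is responsible, $\delta^2_{SP0}<0<\delta^2_{RT0}$, and there is a set $\mathcal F\subset\mathcal J$ of positive Hausdorff dimension such that every neighborhood of every point of $\mathcal F$ contains*

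*(a) an interval of rates $\alpha_2$ for which $n(t)\to0$, and*

*(b) an interval of rates $\alpha_2$ for which $\mathbf z(t)$ converges to a stable fixed point with $n>1/5$.*

The utility $\alpha_2\lim_{t\to\infty}n(t)$ is concave on its support in [2]. Here, with the initial state held fixed, it switches infinitely often between zero and values above $\alpha_2/5$. In particular, an arbitrarily small reduction in consumption can cause collapse. The proof is in Appendix E.

## VI. Conclusion and Future Work

We identified exactly which pairs of payoffs allow chaos in the two-population model, and showed that the collapse threshold can become fractal. Our constructions use widely separated learning speeds, and the chaotic oscillations they produce may be small. We give no numerical bound on the separation required, and we do not prove that a chaotic set is an attractor. Both are natural next questions, as is the extension of Theorem 5.1 to prescribed payoffs.

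## Appendix

When $Y_i\ne0$, let $X_i=N_i^{-1}$. Let $\Phi_i:(0,1)\to\mathbb R$ be an antiderivative of $1/[x(1-x)D_i(x)]$. It is an increasing bijection, and

$$\tfrac{d}{dt}\,\Phi_1(x_1)/\lambda=N_1(x_1)-n,\qquad \tfrac{d}{dt}\,\Phi_2(x_2)=N_2(x_2)-n.\tag{3}$$

Two changes of variables preserve the form of (1). Both exchange $\alpha_i$ with $\theta_i$.

- *Reversal*, $(x_i,t)\mapsto(1-x_i,-t)$, replaces $N_i(x)$ by $N_i(1-x)$.
- *Reflection*, $(x_i,n)\mapsto(1-x_i,1-n)$, replaces $N_i(x)$ by $1-N_i(1-x)$.

### A. Analysis of the regular regime

Suppose $Y_1,Y_2\ge0$. Apply Brouwer's theorem to the map that adds $(N_1-n,\,N_2-n,\,h)$ to $\mathbf z$ and projects onto the cube. This gives $\mathbf z^*\in[0,1]^3$ such that, for all $\mathbf z\in[0,1]^3$,

$$(x_i-x_i^*)(N_i(x_i^*)-n^*)\le0,\qquad (n-n^*)\,h(x^*)\le0.\tag{4}$$

If $N_2\le0$ on $[0,1]$, then whatever the sign of $Y_2$, we solve (4) with $x_2^*=0$ by using only the other two coordinates. Define the nonnegative function

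$$V=\frac{k_1}{\lambda}\int_{x_1^*}^{x_1}(s-x_1^*)\Phi_1'(s)\,ds+k_2\int_{x_2^*}^{x_2}(s-x_2^*)\Phi_2'(s)\,ds+\frac1\epsilon\int_{n^*}^{n}\frac{s-n^*}{s(1-s)}\,ds.$$

By (3),

$$\dot V=\sum_i k_i(x_i-x_i^*)(N_i(x_i)-n^*)+(n-n^*)\,h(x^*).\tag{5}$$

In both cases every term is nonpositive. If $Y_i>0$, the $i$-th term vanishes only at $x_i=x_i^*$.

**Proof of Theorem 3.1.** Either $Y_2>0$, or $N_2\le N_2(1)\le0$ and we take $x_2^*=0$. By Barbalat's lemma, all terms of (5) vanish on the $\omega$-limit set $\Omega$ of an interior orbit.

If $h(x^*)\ne0$, then $n=n^*$ on $\Omega$. If $h(x^*)=0$, the conditions on the rates show that $x^*$ is not a corner of the square. So some $x_i^*$ lies in $(0,1)$, and $Y_i>0$ for this $i$. Then $x_i=x_i^*$ on $\Omega$, and invariance gives $n=N_i(x_i^*)=n^*$ there. Thus $n(t)\to n^*$. Condition (4) involves neither $\epsilon$ nor $\lambda$.

For monotonicity, mark the quantities for a larger $\alpha_2$ with a tilde, and suppose $\tilde n^*>n^*$. We have $\tilde x_i^*\le x_i^*$ for both $i$. Indeed, either both are zero, or $N_i$ is decreasing and $\tilde x_i^*>x_i^*$ would give $N_i(\tilde x_i^*)\ge\tilde n^*>n^*\ge N_i(x_i^*)$. Since $\tilde n^*>0$ and $n^*<1$,

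$$0\le\tilde h(\tilde x^*)\le h(\tilde x^*)\le h(x^*)\le0.$$

Hence $\tilde x^*=x^*$ and $h(x^*)=0$. Some $x_i^*$ is then interior, so $\tilde n^*=N_i(x_i^*)=n^*$, a contradiction. ∎

**Proof of Theorem 4.1, item 2.** By the variational principle and Poincaré recurrence, it suffices to show that every point recurrent in both time directions is fixed or periodic. This holds for planar flows by Poincaré–Bendixson theory, and hence on the faces of the cube. For interior points there are three cases.

*Case 1: $Y_1Y_2<0$.* The intervals $N_1((0,1))$, $N_2((0,1))$ and $(0,1)$ have no common point, so two of them are disjoint. By (3), one of $x_1$, $x_2$ and $\Phi_1/\lambda-\Phi_2$ is strictly monotone along all interior orbits. No interior point is recurrent.

*Case 2: $Y_1=Y_2=0$.* The function $\Phi_1/\lambda-\Phi_2$ has constant time derivative. Recurrence forces this constant to vanish, and the level sets are then invariant surfaces diffeomorphic to the plane.

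*Case 3: the remaining signs.* After reversal if necessary, $Y_1,Y_2\ge0$ and some $Y_i>0$. The function $V$ is constant on a recurrent orbit, so $x_i\equiv x_i^*$. Then $n\equiv N_i(x_i^*)$ and $h\equiv0$, so the orbit is a fixed point. ∎

### B. The limit of fast learning

Assume $Y_1>0$ and $p:=N_1(0)\in(0,1)$. The last two equations of (1) define two vector fields in the $(x_2,n)$ plane: the *tracking field* $f$, with $x_1=X_1(n)$, and the *saturated field* $f_0$, with $x_1=0$. They agree on the threshold $n=p$.

A *singular orbit* is a continuous curve in $(0,1)^2\cap\{n>N_1(1)\}$ that follows $f$ with $n<p$, except possibly on one interval $[t_1,t_2]$. On this *saturated phase* it follows $f_0$, and

$$n(t_1)=p,\quad \dot n(t_1)>0,\quad \int_{t_1}^{t}(n-p)>0\ \text{ for } t_1<t<t_2,\quad \int_{t_1}^{t_2}(n-p)=0,\quad n(t_2)<p.$$

A *loop* at a fixed point $F$ of $f$ is a singular orbit that tends to $F$ as $t\to-\infty$ and whose saturated phase ends exactly at $F$.

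**Lemma 1.** *Let $\gamma$ be a singular orbit on $[0,T]$, with $t_1>0$ if it has a saturated phase, and let $0<\sigma<1/2$. Take solutions $\mathbf z^j$ of (1) with $\lambda_j\to\infty$ and with rates converging to those of $\gamma$. Suppose $x_1^j(0)\in[\sigma,1-\sigma]$ and $(x_2^j,n^j)(0)\to\gamma(0)$. Then $(x_2^j,n^j)\to\gamma$ uniformly. Moreover, $x_1^j(\tau_j)\to X_1(n(t))$ whenever $\tau_j\to t\in(0,T]\setminus[t_1,t_2]$.*

*Proof.* In this proof, set $X_1(n)=0$ for $n\ge p$. Put $y^j=-\Phi_1(x_1^j)/\lambda_j$, so that $\dot y^j=n^j-N_1(x_1^j)$ and $y^j(0)\to0$. The functions $(x_2^j,n^j,y^j)$ are uniformly Lipschitz. Let $(x_2,n,y)$ be a subsequential uniform limit. It suffices to identify it on any initial interval where $n>N_1(1)$, since $\gamma$ satisfies this inequality throughout.

Where $y<0$ we have $x_1^j\to1$, so $\dot y=n-N_1(1)>0$. Hence $y\ge0$. Where $y>0$ we have $x_1^j\to0$ and $\dot y=n-p$.

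Now let $y(t)=0$ and $\tau_j\to t>0$. Suppose $x_1^j(\tau_j)>\xi>X_1(n(t))$ along a subsequence. Then $N_1(\xi)<n(t)$. So there are $a,\tau>0$ such that, for large $j$, $\dot y^j\ge a$ at all times in $[t-\tau,\tau_j]$ at which $x_1^j\ge\xi$. Since $x_1^j$ decreases at those times, it exceeds $\xi$ on the whole interval. This gives $y(t-\tau)\le-a\tau$, which is impossible. In the same way, $x_1^j(\tau_j)<\xi<X_1(n(t))$ forces $y>0$ on some interval $[t-\tau,t)$.

Thus, except at the countably many right endpoints of components of $\{y>0\}$,

$$x_1^j(\tau_j)\to\bar x_1(t):=X_1(n(t))\,\mathbf 1_{\{y(t)=0\}}.$$

By dominated convergence, $(x_2,n,y)$ solves its equations with $x_1=\bar x_1$.

While $n<p$, the function $y$ cannot leave zero, so the limit follows $f$ up to $t_1$. Near $t_1$, $\bar x_1$ is small and so $\dot n>0$. Therefore $n$ rises above $p$ and $y$ becomes positive. The limit then follows $f_0$, with $y=\int_{t_1}^t(n-p)$, until $t_2$. After that it follows $f$ again. Every subsequential limit is thus $\gamma$. ∎

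### C. Construction of a loop

For $\beta\in\{0,1\}$ and $0<\kappa\le1$, put $c=(1+\kappa)^2/4$. Consider the model fields

$$f=\big((1-\beta v)(v-w),\ cv-\kappa w\big),\qquad f_0=\big((1-\beta v)(v-w),\ cv-\kappa\big)\tag{6}$$

on $\{\beta v<1\}$. Here $w$ plays the role of $n$, and the threshold is $w=1$. The origin is a fixed point of $f$ with double eigenvalue $\nu=(1-\kappa)/2$, and $c-\kappa=\nu^2$.

**Lemma 2.** *For each $\beta$ there are a compact interval $\mathcal K=[\kappa_-,\kappa_+]\subset(0,1)$ and a compact set $Q\subset\{\beta v<1\}$ with the following property. Let a continuous family of pairs of fields, indexed by $\kappa\in\mathcal K$, be sufficiently close to (6) in $C^1(Q)$, uniformly in $\kappa$. Suppose its tracking fields vanish at the origin. Then some member has a loop at the origin contained in $Q$. For $\beta=0$ we may take $\kappa_-=\sqrt2-1$.*

*Proof.* We build the loop backward. In this proof, primes denote derivatives in reversed time.

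*Step 1: the saturated phase.* Solve

$$v'=(1-\beta v)(w-v),\qquad w'=\kappa-cv,\qquad v(0)=w(0)=0,$$

and put $I_\kappa(t)=\int_0^t(w-1)$. For $\kappa<1$ we have $v_c:=\kappa/c<1$. The function

$$\tfrac12(w-v_c)^2+c\int_{v_c}^v\frac{s-v_c}{1-\beta s}\,ds$$

is proper on $\{\beta v<1\}$ and has derivative $-c(v-v_c)^2$. By LaSalle's principle, the orbit tends to the hyperbolic sink $(v_c,v_c)$. Hence $I_\kappa(t)\to-\infty$, locally uniformly in $\kappa\in(0,1)$.

We choose $\kappa_-$ so that $w<1$ at all times. For $\beta=0$ and $\kappa=\sqrt2-1$,

$$w=2\kappa\big(1-e^{-t/2}\cos(t/2)\big)\le2\kappa\big(1+e^{-3\pi/4}/\sqrt2\big)<1.$$

For $\beta=1$ any sufficiently small $\kappa$ works, because at $\kappa=0$ the initial point is itself a hyperbolic sink.

At $\kappa=1$, the function $I_1$ takes positive values. For $\beta=0$,

$$I_1(t)=-\tfrac{2}{\sqrt3}\,e^{-t/2}\sin(\sqrt3\,t/2).$$

For $\beta=1$, the orbit satisfies $v=w-1+e^{-w}$. Thus $w'=2-w-e^{-w}$, and $w$ increases to a limit above 1. In either case, choose $\kappa_+<1$ close enough to 1 that $I_{\kappa_+}$ takes a positive value.

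Pick $0<T_0<T_1$ such that, for all $\kappa\in\mathcal K$, we have $w\le1/2$ on $[0,T_0]$ and $I_\kappa<0$ on $[T_1,\infty)$. The continuous function $M(\kappa)=\max_{[T_0,T_1]}I_\kappa$ satisfies $M(\kappa_-)<0<M(\kappa_+)$.

Let $Z\subset\mathcal K\times[T_0,T_1]$ be the compact set of pairs $(\kappa,T)$ with $M(\kappa)=I_\kappa(T)=0$. Such a $T$ is an interior maximum, so $w(T)=1$ and $v(T)\ge v_c$. Equality would give $I_\kappa''(T)=0$ and $I_\kappa'''(T)=-c(1-\beta v_c)(1-v_c)\ne0$, which is impossible at a maximum. Thus $v_e:=v(T)>v_c$, and the threshold is crossed transversally.

*Step 2: the tracking phase.* We show that the solution of

$$v'=(1-\beta v)(w-v),\qquad w'=\kappa w-cv$$

from $(v_e,1)$ has $w<1$ for $t>0$ and tends to the origin. Note that $w'(0)<0$. For $\beta=0$ we have $w=(1+at)e^{-\nu t}$ with $a<\nu$, which proves the claim.

Let $\beta=1$. While $v<w$, the coordinate $v$ increases and $w'\le\kappa-cv_e<0$. The orbit therefore reaches the diagonal at a point with $v>0$. On that half of the diagonal $(w-v)'=-\nu^2v<0$. So from then on, while $v>0$, we have $w<v<1$ and $v$ decreases.

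Suppose $v$ stays positive. Then so does $w$, since otherwise $w$ would keep decreasing and push $v$ below zero. The orbit is bounded and $v$ is monotone, so it tends to the only fixed point in $\{v<1\}$, the origin.

Otherwise the orbit enters the wedge $\{v<0,\ w<bv\}$, where $b=1-\nu$. The wedge is forward invariant: $v'<0$ on its vertical side, and $(w-bv)'=-b\nu v^2<0$ on the other side. On its closure, the proper function

$$\tfrac12(v-w)^2-\nu^2\big(v+\log(1-v)\big)$$

has derivative $-(1-\kappa-v)(v-w)^2\le0$. LaSalle's principle gives convergence to the origin.

*Step 3: perturbation.* In reversed time the origin is a hyperbolic sink of the tracking field. So the conclusion of Step 2 persists under small $C^1$ changes of the field and small changes of $v_e$, uniformly over $Z$. Let $Q$ be a compact neighborhood of the closure of all the orbits above with $\kappa\in\mathcal K$.

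For a nearby family, $M$ still changes sign, and so vanishes at some $\kappa$. Let $T$ be the first positive zero of the corresponding integral $I_\kappa$. It is an interior maximum, so $w(T)=1$. By compactness, $(\kappa,T)$ is close to $Z$. Transversality and Step 2 therefore persist. In forward time, the integral of $w-1$ over the first $t$ units of the saturated phase is $-I_\kappa(T-t)$. This is positive for $0<t<T$ and zero at $T$, so we have a loop. ∎

### D. Analysis of the chaotic regime

Suppose $F=(x_2^0,n_0)$ is an unstable focus of $f$ with a loop. Use linear coordinates in which $Df(F)$ is a rotation-dilation, and let $\Delta$ be a small disc about $F$. For nearby values of $\alpha_2$, the field points outward on $\partial\Delta$. Within $\Delta$, the angle and the logarithm of the radius about the continued focus change at speeds bounded between positive constants.

**Lemma 3.** *Let a point $\ell(s)$ and a rate $\alpha_2(s)$ be analytic in $s$, equal at $s_0$ to $F$ and the original rate. Suppose $\ell(s)$ is not identically the focus for $\alpha_2(s)$. As $s\downarrow s_0$, the point where the $f$-orbit of $\ell(s)$ leaves $\Delta$ winds around $\partial\Delta$ infinitely many times.*

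*Proof.* By analyticity, the displacement from the focus is nonzero for $s$ slightly above $s_0$ and has a limiting direction. Its length tends to zero. The exit time is therefore continuous and tends to infinity, and so does the angle swept. ∎

Let $\Sigma=\{x_2=x_2^0,\ n<n_0\}$. On $\Sigma$ we have $\dot x_2>0$, whatever the values of $x_1$, $\lambda$ and the rates. The loop spirals out of $F$, so its tracking phase meets $\Sigma$ at a point $q$. Shrink $\Delta$ so that $q\notin\Delta$.

The flow of $f$ carries a short arc $A\subset\partial\Delta$ homeomorphically onto a segment $J'\subset\Sigma$ around $q$. Fix a closed segment $J$ around $q$ in the interior of $J'$. Choose $\sigma>0$ such that $\sigma<X_1<1-\sigma$ on $J'$, and let $B=[\sigma,1-\sigma]\times J$.

**Lemma 4.** *There are disjoint closed segments $E_0,E_1\subset J$ with the following property. For all large $\lambda$, and all $\alpha_2$ in a fixed neighborhood of its original value, the flow of (1) defines a return map $G$ from the boxes $B_k=[\sigma,1-\sigma]\times E_k$ into $(\sigma,1-\sigma)\times\Sigma$. The map and its return time are smooth in the state and the parameters. The two $n$-ends of each $B_k$ are sent strictly beyond opposite $n$-ends of $B$. Whenever such a map exists, (1) is chaotic.*

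*Proof.* For $s\in J$ near $q$, the singular orbit from $s$ has a saturated phase ending at a point $\ell(s)$ near $F$. Both switching conditions are transversal, so $\ell$ is analytic. It is not constant: if $\ell(s)=F$, backward uniqueness and transversality give the loop's entry point, and then $s=q$.

By Lemma 3, the exit point of $\ell(s)$ from $\Delta$ traverses $A$ infinitely often. Let $E_0$ and $E_1$ be the intervals of two traversals. For $s\in E_k$ the singular orbit reaches $J'$ at a time $T(s)$ continuous in $s$, and the endpoints of $E_k$ reach opposite endpoints of $J'$.

By Lemma 1 and compactness, every true orbit from $B_k$ crosses $\Sigma$ exactly once in a short window around $T(s)$. It does so close to the singular crossing, with $x_1$ close to $X_1(n)$. This defines $G$, and the implicit function theorem gives smoothness.

Call a path in $B$ *crossing* if it joins the two $n$-ends. The intermediate value theorem gives:

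$(\ast)$ For $k=0,1$, every crossing path has a subpath in $B_k$ whose image under $G$ is a crossing path.

Taking nested subpaths shows that every sequence $\omega\in\{0,1\}^{\mathbb N}$ is the itinerary of a point through $B_0$ and $B_1$.

If $\omega$ has period $j$, consider the equations $G(\mathbf z_i)-\mathbf z_{i+1}=0$ on $\prod_{i\in\mathbb Z/j}B_{\omega_i}$. The $n$-component of the $i$-th expression has opposite signs at the two $n$-ends of $B_{\omega_i}$. Its $x_1$-component has opposite signs at the two $x_1$-ends of $B_{\omega_{i+1}}$. The Poincaré–Miranda theorem gives a solution. A closed orbit meets $B$ only finitely often, so there are infinitely many closed orbits.

For the entropy, let $\bar T$ bound the return times. Suppose two orbits with infinite itineraries stay within a small distance $\varrho$ up to time $j\bar T+1$. We claim that their first $j$ return times and return points differ by at most $C\varrho$, with $C$ independent of $j$. If this holds at one return, the two points lie in the same box, so their next return times are close. Uniform transversality to $\Sigma$ then restores the bound $C\varrho$. The two itineraries therefore share their first $j$ symbols.

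There are thus $2^j$ orbits that are $\varrho$-separated by time $j\bar T+1$, and the entropy is at least $(\log2)/\bar T$. All these orbits lie in a compact forward invariant subset of $(0,1)^3$. Its maximal invariant subset carries the entropy and the closed orbits. ∎

**Proof of Theorem 4.1, item 1.** Relabeling the populations and rescaling time preserves the form of (1). So let population 1 be the anti-coordinating one. We may also assume $p=N_1(0)\le N_2(1)$. Otherwise apply reversal, which preserves chaos, and relabel. Since the populations are opposed, $\max\{0,N_1(1),N_2(0)\}<p<1$.

Define $\psi$ by $\psi(N_2(x))=x(1-x)D_2(x)N_2'(x)$, so that

$$\tfrac d{dt}N_2(x_2)=\psi(N_2(x_2))\,(N_2(x_2)-n).$$

The function $\psi$ is analytic, positive between $N_2(0)$ and $N_2(1)$, and has a simple zero at $N_2(1)$. Let $\beta=0$ if $p<N_2(1)$, and $\beta=1$ otherwise.

For small $d,\eta>0$ and $\kappa\in\mathcal K$, put $n_0=p-d$ and choose

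$$\epsilon=\frac{\psi(n_0)}{n_0(1-n_0)},\qquad k_1=\frac{\kappa}{|X_1'(n_0)|},\qquad k_2=\frac{(1+\eta)c}{X_2'(n_0)},\qquad \alpha_i=k_iX_i(n_0).$$

All $\alpha_i$ and $\theta_i=k_i-\alpha_i$ are positive. Use the coordinates $v=(N_2(x_2)-n_0)/d$ and $w=(n-n_0)/d$, and the time $\psi(n_0)t$.

As $d\to0$, we have $\psi(n_0+dv)/\psi(n_0)\to1-\beta v$. Also, $x_1=0$ is the value of $X_1$ at $w=1$. So as $d,\eta\to0$, the tracking and saturated fields converge to (6) in $C^1(Q)$, uniformly in $\kappa$. Lemma 2 gives a loop for some $\kappa$.

The Jacobian at the origin is

$$\begin{pmatrix}1&-1\\(1+\eta)c&-\kappa\end{pmatrix},$$

with eigenvalues $\nu\pm i\sqrt{\eta c}$. The origin is therefore an unstable focus, and Lemma 4 gives chaos for large $\lambda$.

We have $N_i(\alpha_i/k_i)=n_0>0$, an identity preserved by reversal. So the anti-coordinating population is responsible. This condition and the properties of $G$ persist under small changes of all parameters. ∎

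### E. Analysis of the collapse boundary

**Proof of Theorem 5.1.**

*Step 1: the example.* Take $\mathcal K$ from Lemma 2 with $\beta=0$, and let $\mu=(1-\kappa)/(1+\kappa)$. Then $\mu$ ranges over a compact subset of $(0,1/2)$. Let $0<n_0\le1/10$, and let $\chi>0$ and $\eta\ge0$ be small. Write $K=1+\chi n_0$, $u=x_2/2$ and $r=n-n_0$. Define

$$\begin{aligned}g_1&=1-4r-Kx_1(1-3r), & g_2&=(1+\mu)u-\mu n_0-n,\\ h&=(1-\mu)(Kx_1-1)+(1+\eta)(u-n_0), & \epsilon&=\frac{1-2n_0}{1-n_0}.\end{aligned}$$

Assumptions 1 and 2 hold, and

$$N_1(x)=n_0+\frac{1-Kx}{4-3Kx}.$$

Population 1 is responsible, since $N_1$ is decreasing and $\alpha_1/k_1=1/K$. We also have $\delta^2_{SP0}=-\mu n_0<0<\delta^2_{RT0}$ and

$$\alpha_2=(1+\eta)n_0>(1-\mu)\chi n_0=\theta_1.$$

The tracking field is

$$\dot u=u(1-2u)\big((1+\mu)u-\mu n_0-n\big),\qquad \dot n=\epsilon n(1-n)\Big((1+\eta)(u-n_0)-\frac{(1-\mu)r}{1-3r}\Big),\tag{7}$$

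with a source $F$ at $u=n=n_0$.

We apply Appendices B–D after reflection. The saturated phase then has $x_1=1$, and the threshold is $N_1(1)=n_0-d$, where $d=\chi n_0/(1-3\chi n_0)$. Use $v=(n_0-N_2(x_2))/d$, $w=(n_0-n)/d$, and the time $(1+\mu)n_0(1-2n_0)t$. As $\chi,\eta\to0$, the fields converge to (6) with $\beta=0$, uniformly in $n_0$ and $\kappa$. The Jacobian at $F$ is the one displayed in Appendix D. Fix $\chi$ so small that Lemma 2 applies for every $n_0$ and all small $\eta$.

*Step 2: an orbit from $F$ to collapse.* Put $(a,m)=(u,n)/n_0$ and use the time $n_0t$. As $n_0,\eta\to0$, (7) converges in $C^1$ on compact sets to

$$\dot a=a\big((1+\mu)a-m-\mu\big),\qquad \dot m=m\big(a-(1-\mu)m-\mu\big).$$

Follow this system backward from $(\mu/2,1)$. The ratio $\rho=a/m$ increases at rate $\mu m\rho(1-\rho)$, and

$$\frac{dm}{d\rho}=\frac{m}{\mu\rho}-\frac{m-1}{\rho(1-\rho)}.$$

This equation is linear, so its solution exists for all $\rho\in[\mu/2,1)$. It keeps $m\ge1$, since the right side is positive at $m=1$. For any $m_0>1$, the right side is at most $-C/(1-\rho)$, for some $C>0$, when $m\ge m_0$ and $\rho$ is near 1. Hence $m\to1$ as $\rho\to1$, and the backward orbit tends to $(1,1)$.

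Since $(1,1)$ is a hyperbolic source, this convergence persists, uniformly in $\mu$. Fix $n_0$ small enough. For all small $\eta$, (7) then has an orbit $\gamma_-$ from $F$ to the point $(u,n)=(\mu n_0/2,n_0)$ that stays within $N_1(1)<n<N_1(0)$.

At that point $N_2(x_2)<0$. Any solution of (1) that enters $\{N_2(x_2)<0\}$ has $x_2\to0$. Because $\alpha_2>\theta_1$, it then has $n\to0$.

*Step 3: an orbit from $F$ to a sustained resource.* For $\eta=0$, we claim that the region $\{0<r<1/4,\ n<u<1/2\}$ is forward invariant under (7). We have $\dot n>0$ at $r=0$ and $\dot n<0$ at $r=1/4$. On the side $u=n$,

$$\dot u=ur\,\mu(1-2n_0-2r),\qquad \dot n=ur\,\epsilon(1-u)\,\frac{\mu-3r}{1-3r}.$$

If $3r\ge\mu$, then $\dot u>0\ge\dot n$. Otherwise, $\mu<1/2$ gives $(\mu-3r)/(1-3r)\le\mu(1-3r)$, and

$$\epsilon(1-u)(1-3r)\le(1-2n_0)(1-3r)<1-2n_0-2r.$$

So $\dot u>\dot n$ again, and the claim follows.

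In this region $g_2>\mu(u-n_0)$, so $x_2\uparrow1$. The equation for $n$ then gives $n\to n^+$, where

$$n^+=n_0+\frac{\phi}{1+3\phi},\qquad \phi=\frac{(1+\eta)(1/2-n_0)}{1-\mu}\in(1/2-n_0,\,1).$$

In particular, $1/5<n^+<N_1(0)<N_2(1)$. A point of the region sufficiently close to $F$ thus lies on an orbit $\gamma_+$ from $F$ to $(x_2,n)=(1,n^+)$, within $N_1(1)<n<N_1(0)$. This orbit joins a hyperbolic source to a hyperbolic sink, so it persists for small $\eta$, uniformly in $\mu$. Now fix a small $\eta>0$, and use Lemma 2 to fix $\mu$ so that the focus $F$ has a loop.

The point $\mathbf z^+=(X_1(n^+),1,n^+)$ is fixed under (1) for every $\alpha_2$. It is a hyperbolic sink: its $x_2$-eigenvalue is $-g_2(1,n^+)<0$, and the remaining block has negative trace and positive determinant.

Its basin contains a fixed neighborhood of $\mathbf z^+$ for all $\lambda\ge1$ and all nearby $\alpha_2$. To see this, center $V$ at $\mathbf z^+$. A small bound on $V$, independent of $\lambda$, forces $N_2(x_2)>n^+$. On that sublevel set (5) is nonpositive, and the argument of Appendix A gives convergence to $\mathbf z^+$.

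*Step 4: varying $\alpha_2$.* Both $\gamma_-$ and $\gamma_+$ cross $\partial\Delta$. By Lemma 3, there are points $s_\pm\in J$ whose singular orbits continue along $\gamma_\pm$ after their saturated phase. By Lemma 1, for all large $\lambda$ and all $\alpha_2$ in a fixed neighborhood of its original value:

- every orbit from $[\sigma,1-\sigma]\times\{s_-\}$ enters $\{N_2(x_2)<0\}$ and collapses;
- every orbit from $[\sigma,1-\sigma]\times\{s_+\}$ converges to $\mathbf z^+$;
- the map $G$ of Lemma 4 is defined.

Take the initial state with $x_1=1/2$ and $(x_2,n)=F$. Since $\partial h/\partial\alpha_2=-(1-x_2)\ne0$, the focus moves when $\alpha_2$ changes. Apply Lemma 3 with $\ell\equiv F$. It gives a compact interval $\mathcal J$ of rates, arbitrarily close to the original one, on which the exit point from $\Delta$ traverses $A$.

Fix $\lambda$ large. By Lemma 1, the true orbit then reaches $(\sigma,1-\sigma)\times\Sigma$ at a point $P(\alpha_2)$ that is smooth in $\alpha_2\in\mathcal J$. The endpoints of $\mathcal J$ are sent strictly beyond opposite $n$-ends of $B$. This property and the three listed above persist under small changes of the initial state and of all other parameters, with $\mathbf z^+$ replaced by its continuation. This gives the open set in the theorem.

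*Step 5: the fractal set.* The proof of $(\ast)$ remains valid when $G$ varies continuously along the path. Starting from a crossing subpath of $P$, we obtain nested closed intervals of rates $\mathcal J_{\omega_0\cdots\omega_{j-1}}$. On each, the itinerary begins with the indicated word and $\alpha_2\mapsto G^j(P(\alpha_2))$ is a crossing path. That path meets the segments over $s_-$ and $s_+$. Each of these intervals therefore contains an interval of type (a) and an interval of type (b).

The intersections $\mathcal J_\omega$, for $\omega\in\{0,1\}^{\mathbb N}$, are nonempty, pairwise disjoint intervals. All but countably many are single points. Let $\mathcal F$ be the set of these points. Every neighborhood of such a point contains one of the nested intervals, which proves (a) and (b).

Finally, suppose the itineraries of $\alpha,\alpha'\in\mathcal F$ first differ at index $j$. The map $P$ is Lipschitz, $G$ is Lipschitz on each $B_k\times\mathcal J$, and the two boxes are a positive distance apart. Hence $|\alpha-\alpha'|\ge C L^{-j}$ for constants $C>0$ and $L>2$. The map $\alpha\mapsto\sum_i\omega_i2^{-i-1}$ is thus Hölder on $\mathcal F$ with exponent $\log2/\log L$. Its image omits only countably many points of $[0,1]$. Therefore

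$$\dim_H\mathcal F\ge\frac{\log2}{\log L}>0.\qquad∎$$
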